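# Consistency and Exact Conditions for Asymptotic Normality of Weibull ML Estimators Under Progressive Hybrid Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximum likelihood (ML) estimator of the Weibull shape parameter under Progressive Hybrid Censoring (PHC) and Adaptive Progressive Hybrid Censoring (APHC), with an arbitrary removal plan. First, a finite-sample exponential inequality shows that the estimator is consistent whenever the number of failures diverges. Second, when the time limit is inactive, we find its limit laws and a necessary and sufficient condition for asymptotic normality. Third, we obtain necessary and sufficient conditions under both schemes with an active time limit, provided no single failure dominates the information. Under APHC, normality can fail even when half of the units are observed to fail. The scale parameter and the stress coefficients of an accelerated life test are also treated.

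## 1 Introduction and Background

In accelerated life testing (ALT), a lifetime distribution is fitted at several stress levels and the fitted parameters are then related to the stresses. The tests are usually censored. Of $n$ units, at most $m$ are run to failure, $R_i$ survivors are withdrawn at the $i$th failure, and a time limit $T$ either ends the test (PHC) or suspends the withdrawals (APHC). Confidence intervals for such tests usually rest on a normal approximation, so it matters which plans justify it.

PHC is due to Kundu and Joarder (2006), and APHC to Ng et al. (2009). For progressive censoring without a time limit, Ng et al. (2004) computed the Weibull Fisher information, and Balakrishnan and Kateri (2008) proved existence and uniqueness of the ML estimator. Bordes (2004) developed nonparametric asymptotics, and Hofmann et al. (2005) studied linear estimators in an asymptotic censoring model. Lin and Balakrishnan (2011) gave sufficient conditions for consistency and asymptotic normality of ML estimators. Cramer and Iliopoulos (2010) showed that normalized exponential spacings remain independent under adaptive removals. Gaussian mixture limits are known in other adaptive experiments; see Flournoy et al. (2021).

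The closest work is Konar et al. (2026). Their Theorem 1 asserts consistency of the shape estimator when all the weights $(1+R_i)/n$ are of order $1/m$. Their Theorem 2 asserts asymptotic normality when all $R_i$ are equal and $m/n\to\rho>0$. Both concern Case I, in which the $m$th failure precedes $T$. For the complementary Case II they state consistency only, with $n$ of the order of the number of failures.

We strengthen these results in three ways.

1. We remove all conditions on the plan from the consistency results, and give an exponential bound with the best possible plan-free exponent (Theorem 1).
2. In Case I we characterize the plans that give a normal limit and identify the other limits (Theorem 2). All plans give a normal limit exactly when $\log n=o(\sqrt m)$.
3. In Case II we characterize asymptotic normality under a leverage condition (Theorems 3 and 4). That condition is automatic when $\log n$ is negligible against the square root of the number of failures. Under APHC, $\max_{i<m}R_i=o(\sqrt m)$ suffices for normality, while $O(\sqrt m)$ does not.

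To our knowledge, necessary conditions have not been obtained before for these schemes.

Section 2 sets up the model, and Section 3 contains the main results. Section 4 treats the scale parameter and the stress coefficients. Section 5 gives examples, and Section 6 concludes.

## 2 The Weibull Model and the Censoring Schemes

The $n$ lifetimes are independent with survival function $\exp\{-(x/\lambda)^\alpha\}$. The plan satisfies $m+\sum_{i\le m}R_i=n$, with $m\ge2$. We transform time by $x\mapsto(x/\lambda)^\alpha$ and put $t=(T/\lambda)^\alpha\in(0,\infty]$.

Let $\gamma_i=\sum_{l\ge i}(1+R_l)$ be the number at risk before the $i$th failure, with $\gamma_{m+1}=0$. By lack of memory, the transformed failure times and their means are
$$Z_i=\sum_{l\le i}\frac{E_l}{\gamma_l},\qquad z_i=\sum_{l\le i}\frac1{\gamma_l},$$
where the $E_l$ are independent standard exponentials. Put $\varepsilon_i=1-E_i$, $S_k=\sum_{i\le k}E_i$ and $x_i=\log z_i$. For $2\le k\le m$, define
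$$\bar x_k=\frac1k\sum_{i\le k}x_i,\qquad v_k=\sum_{i\le k}(x_i-\bar x_k)^2,\qquad \Lambda_k=x_k-x_1,\qquad a_i=\frac{x_i-\bar x_k}{\sqrt{v_k}}\quad(i\le k).$$
These quantities depend only on the plan. The vector $a$ is increasing and has sum zero and Euclidean norm one. Also $\Lambda_k/2\le\sqrt{v_k}\,\|a\|_\infty\le\Lambda_k\le\log(nk)$.

Limits are taken along any sequence of experiments, in which $n$, $m$, the plan, $T$, $\alpha$ and $\lambda$ may all vary. Constants $c,C>0$ do not depend on the experiment. We write $\eta$ for a standard normal variable independent of everything else, and $\phi,\Phi$ for its density and distribution function.

**Lemma 1.** Let $p_i=1/(\gamma_iz_i)$, $r_i=Z_i/z_i$ and $\kappa(x)=x-1-\log x$.

(a) We have $v_k\ge ck$ and $\sum_{i\le k}p_i\le1+\Lambda_k\le C\sqrt{v_k}$.

(b) Let $r=\sum w_lE_l$, where $0\le w_l\le p$ and $\sum w_l=1$. Then $e^{-\kappa(x)/p}$ bounds $P(r\ge x)$ for $x\ge1$, and bounds $P(r\le x)$ for $0<x\le1$. This applies to $r_i$ with $p=p_i$.

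*Proof.* (a) Since $1/\gamma_i$ increases, so does $z_i/i$. Hence
$$v_k=k^{-1}\sum_{i<l\le k}(x_l-x_i)^2\ge k^{-1}\sum_{i<l\le k}\log^2(l/i)\ge ck.$$
Moreover $p_1=1$, $p_i=1-z_{i-1}/z_i\le x_i-x_{i-1}$ for $i\ge2$, and $\Lambda_k^2\le2v_k$.

(b) Convexity of $w\mapsto-\log(1-\theta w)$ gives $\mathbb Ee^{\theta r}\le(1-\theta p)^{-1/p}$ for all $\theta<1/p$. Apply Chernoff's bound. ∎

### 2.1 Framework of PHC

The test stops at $\min(Z_m,t)$. The number of observed failures and its deterministic counterpart are
$$D=\#\{i\le m:Z_i\le t\},\qquad d=\#\{i\le m:z_i\le t\}.$$

**Lemma 2.** Let $t<\infty$ and $N=\#\{i\le d:z_i\ge t/2\}$. Then:

(a) $D-d=O_p(\sqrt{N+1})$;

(b) $|x_i-\log t|=O_p(1)$ uniformly over $\min(D,d)<i\le\max(D,d)$;

(c) $F:=\gamma_{D+1}(t-Z_D)=O_p(1)$.

*Proof.* (a) If $d<m$, then $t/2\le z_{d+1}-z_{d-N}\le(N+1)/\gamma_{d+1}$, so $\gamma_{d+1}z_{d+1}\le2N+3$. We also have $\operatorname{Var}Z_i\le z_i/\gamma_i$ and
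$$Z_{d+1+l}\ge Z_{d+1}+(E_{d+2}+\dots+E_{d+1+l})/\gamma_{d+1}.$$
Chebyshev's inequality gives $P(D\ge d+1+l)\le(2N+3+l)/l^2$.

For $1\le l<d$ we have $t-z_{d-l}\ge l/\gamma_{d-l}$. Concavity in $l$ also gives $t-z_{d-l}\ge(t/2)\min(1,l/N)$. Therefore
$$P(D<d-l)\le\frac{t}{l(t-z_{d-l})}\le\frac{2\max(N,l)}{l^2}.$$

(b) Let $K>1$. If $l$ is the first index with $z_l>Kt$, Lemma 1(b) gives $P(D\ge l)\le e/K$. If $l$ is the last index with $z_l<t/K$, Markov's inequality gives $P(D<l)\le1/K$.

(c) For $j<m$, lack of memory gives
$$P(F>x,\ D=j)=e^{-x}P(Z_j<t-x/\gamma_{j+1}<Z_{j+1}).$$
The events on the right are disjoint, because $t-x/\gamma_{j+1}$ decreases in $j$. Thus $P(F>x)\le e^{-x}$. ∎

### 2.2 Framework of APHC

Withdrawals are suspended after $T$, and the test continues to the $m$th failure. For $0\le j<m$, let *plan $j$* have risk sets
$$\gamma_i^{(j)}=n-i+1-\sum_{l\le\min(i-1,j)}R_l.$$
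Write $z^{(j)},x^{(j)},v^{(j)},\Lambda^{(j)},a^{(j)}$ for its quantities with $k=m$, and put $y^{(j)}=\sqrt{v^{(j)}}\,a^{(j)}$.

Let $J=\min(D,m-1)$. Since $\gamma_i^{(J)}$ is determined by $E_1,\dots,E_{i-1}$, lack of memory represents the APHC failure times as $\sum_{l\le i}E_l/\gamma_l^{(J)}$, as in Cramer and Iliopoulos (2010).

**Lemma 3.** If $j<j'$, then $\|y^{(j')}-y^{(j)}\|^2\le v^{(j')}-v^{(j)}$.

*Proof.* The ratio $\gamma_i^{(j)}/\gamma_i^{(j+1)}$ equals $1$ for $i\le j+1$ and $1+R_{j+1}/\gamma_i^{(j+1)}$ afterwards, so it is nondecreasing in $i$. The same holds for its running weighted average $z_i^{(j+1)}/z_i^{(j)}$. Hence $y^{(j')}-y^{(j)}$ and $y^{(j)}$ are both nondecreasing with sum zero. Their inner product is nonnegative by Chebyshev's sum inequality, which proves the claim. ∎

## 3 ML Estimation of the Shape Parameter

### 3.1 The Likelihood and Its Expansion

Write a candidate shape as $\beta\alpha$, with $\beta=1+b$. Suppose $j$ failures are observed. Let $g_j$ be the mean logarithm of their transformed times, and let $Y(s)$ be the number on test at transformed time $s$. The sum of the $\beta$th powers of all $n$ exit times is $Q_\beta=\beta\int s^bY(s)\,ds$. Up to a constant, the profile log-likelihood is
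$$\ell(\beta)=j\log\beta+bjg_j-j\log Q_\beta=-j\log\Psi(b),\qquad \Psi(b)=\int e^{b(\log s-g_j)}Y(s)\,ds.\tag{1}$$

For $j\ge2$, $\Psi$ is strictly convex and diverges at both ends of $(-1,\infty)$. Its minimizer is $\hat b=\hat\alpha/\alpha-1$. For $j<2$, define $\hat\alpha$ arbitrarily.

We call $\hat\alpha$ *asymptotically normal* if $c_n\hat b\xrightarrow{d}N(0,1)$ for some constants $c_n>0$. The Wald statistic is $W=\hat{\mathcal I}^{1/2}(\hat\alpha-\alpha)$, where $\hat{\mathcal I}$ is the observed profile information for the shape.

Let $\Psi_k$ denote $\Psi$ for a fixed plan stopped at its $k$th failure. The next lemma compares it with a sum of independent terms, uniformly over plans.

**Lemma 4.** Fix $K>0$. For all large $k$ and every plan, with probability at least $1-Ck^{-2}$,
$$\sup_{|h|\le K}\Big|\Psi_k(h/\sqrt{v_k})-\sum_{i\le k}E_ie^{ha_i}\Big|\le C_Kk^{-1/4}\log^2k.$$

*Proof.* Put $v=v_k$, $L=\log k$, $\delta=L^2v^{-1/4}$ and $b=h/\sqrt v$. Define
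$$\chi_i(u)=\log\frac{Z_{i-1}+u/\gamma_i}{z_i},\qquad \bar\chi=\frac1k\sum_{i\le k}\chi_i(E_i)=g_k-\bar x_k.$$
All integrals involving $\chi_i$ below are over $(0,E_i)$ unless other limits are shown. A change of variables gives
$$\Psi_k(b)=e^{-b\bar\chi}\sum_ie^{ha_i}\int e^{b\chi_i}.\tag{2}$$

By Lemma 1(b), outside an event of probability $Ck^{-2}$ we have $|S_k-k|\le C\sqrt{kL}$, and also $E_i\le3L$ and $\kappa(r_i)\le3p_iL$ for all $i\le k$. Since $\log^2r\le C\{\kappa(r)+\kappa(r)^2\}$, it follows that
$$\log^2r_i\le Cp_iL^2,\qquad k\bar\chi^2\le CL^2(1+\Lambda_k)\le CL^2\sqrt v.\tag{3}$$

On $(0,E_i)$ we have $\chi_i\le\log r_i$. If $p_i\le1/2$, then $\chi_i\ge\log r_{i-1}-2p_i$. If $p_i>1/2$, we use $\chi_i(u)\ge\log r_i-\log(E_i/u)$ instead. For $L\ge2$, these bounds yield
$$V:=\sum_i\int\chi_i^2e^{|\chi_i|/L}\le CL^3\sum_ip_i\le CL^3\sqrt v.$$

Next let $M=k\bar\chi-\sum_i\int\chi_i$. For $|\theta|<1$, the conditional mean of $\exp\{\theta\chi_i(E_i)-\int(e^{\theta\chi_i}-1)\}$ given $E_1,\dots,E_{i-1}$ is
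$$\int_0^\infty e^{\theta\chi_i(x)}\exp\Big\{-\int_0^xe^{\theta\chi_i(u)}du\Big\}dx\le1.$$
Take the product over $i$ and apply Markov's inequality with $\theta=\pm v^{-1/4}/L$. Outside a further event of probability $2k^{-2}$, we get $\theta M\le2L+\theta^2V$ for both signs. Hence $|M|\le CL^2v^{1/4}$ and $bM=O(\delta)$.

Let $G=\sum_iE_ie^{ha_i}$. For large $k$ we have $|b|\le1/L$, so
$$\sum_ie^{ha_i}\int e^{b\chi_i}=G+bk\bar\chi-bM+b\sum_i(e^{ha_i}-1)\int\chi_i+O(b^2V).$$
By Cauchy–Schwarz, the fourth term is $O(|b|\sqrt{LV})=O(\delta)$. The last term is also $O(\delta)$.

Put $\omega=b\bar\chi$. By (3), $\sqrt k\,\omega=O(\delta/L)$. Since $\sum|a_i|\le\sqrt k$, we have $G-k=O(L\sqrt k)$. Now (2) gives
$$\Psi_k(b)-G=(e^{-\omega}-1)(G-k)+k\{e^{-\omega}(1+\omega)-1\}+O(\delta)=O(\delta).$$
The bound $v\ge ck$ completes the proof. ∎

**Lemma 5.** Let $v\to\infty$ and $j\to\infty$ in probability, with $\Psi(0)/j\xrightarrow{p}1$. Suppose that $\xi_n=O_p(1)$ and, for each $h$,
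$$\Gamma(h):=\Psi(h/\sqrt v)-\Psi(0)=h^2/2-h\xi_n+o_p(1).\tag{4}$$
Then $\sqrt v\,\hat b=\xi_n+o_p(1)$ and $W=\xi_n+o_p(1)$.

*Proof.* Convexity makes (4) locally uniform, which gives the first claim.

The function $\Gamma''$ is nonnegative and convex. Second differences in (4) show that its average against any fixed triangular kernel tends to $1$. By Jensen's inequality, $\Gamma''(h)\le1+o_p(1)$. Thus, with probability tending to one, the functions $\Gamma''$ are locally bounded and hence locally equi-Lipschitz. Their averages force $\Gamma''\to1$ locally uniformly in probability. Finally, $\alpha^2\hat{\mathcal I}/v=j\,\Gamma''(\sqrt v\,\hat b)/\Psi(\hat b)\xrightarrow{p}1$. ∎

We also use the following convexity principle. If convex processes converge in finite-dimensional distributions to a finite convex process with an almost surely unique minimizer, then their minimizers converge in distribution (Davis et al., 1992).

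### 3.2 Consistency of $\hat\alpha$ Under PHC and APHC

Let $I(B)=\log B-1+1/B$. Let $O_B$ be the event $\{\hat\alpha\ge B\alpha\}$ if $B>1$, and $\{\hat\alpha\le B\alpha\}$ if $0<B<1$.

**Theorem 1.** For every $n$, every plan, every $T$ and $2\le k\le m$,
$$P(O_B,\ D\ge k)\le Be^{-kI(B)}\ \text{ under PHC},\qquad P(O_B)\le mBe^{-mI(B)}\ \text{ under APHC}.$$
Consequently, $\hat\alpha/\alpha\xrightarrow{p}1$ whenever the number of observed failures tends to infinity in probability.

*Proof.* We use a scale-invariant likelihood ratio, a device from sequential analysis (Lai, 1976; Pérez-Ortiz et al., 2024).

For $u\ge1$, let $\ell_u$ be the function (1) for the test stopped at $\min(Z_m,uZ_1)$. Let $\mathcal G_u$ be generated by those ratios $w_i=Z_i/Z_1$ that do not exceed $u$. Suppose the transformed lifetimes had shape $\beta$. Integrating out $Z_1$, the density of $(w_2,\dots,w_j)$ on the event of exactly $j$ failures would be
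$$(j-1)!\,\gamma_1\cdots\gamma_j\,\beta^{j-1}\prod_{i\le j}w_i^{\beta-1}\Big\{\sum_{i\le j}(1+R_i)w_i^\beta+\gamma_{j+1}u^\beta\Big\}^{-j}.$$
So the likelihood ratio of $\beta=B$ to $\beta=1$ on $\mathcal G_u$ is $L_u=B^{-1}\exp\{\ell_u(B)-\ell_u(1)\}$. This is a right-continuous nonnegative martingale with mean one. Ville's maximal inequality gives $P(\sup_uL_u\ge x)\le1/x$.

The PHC data correspond to $u=\min(Z_m,t)/Z_1$. The function $\ell(\beta)-D\log\beta$ is concave, and $(B-1)\ell'(B)\ge0$ on $O_B$. On that event, the tangent inequality at $B$ gives
$$\ell(B)-\ell(1)\ge D\log B+(B-1)\{\ell'(B)-D/B\}\ge DI(B).$$
This proves the PHC bound.

The APHC estimator equals the estimator for one of the $m$ fixed plans of Section 2.2, with no time limit. A union bound completes the proof. ∎

**Remark 1.** No larger exponent is valid for all plans. Take $T=\infty$ and $R=(0,\dots,0,n-m)$, and let $n\to\infty$ with $m$ fixed. By (1), $\hat\alpha/\alpha\to m/G$, where $G=\sum_{i<m}\log(S_m/S_i)$ has the Gamma$(m-1)$ law. By Cramér's theorem, the limiting probability of $O_B$ is $e^{-mI(B)+o(m)}$.

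### 3.3 Asymptotic Normality of $\hat\alpha$ Under PHC and APHC Case I

**Theorem 2.** Let $m\to\infty$ and $P(D=m)\to1$, as holds when $T=\infty$. Let the plans be arbitrary.

(a) Pass to any subsequence along which $a_i$ and $a_{m+1-i}$ converge for each fixed $i$. List all these limits as $(A_l)$, and put $s=(1-\sum A_l^2)^{1/2}$. Then $\sqrt{v_m}\,\hat b$ converges in distribution to the unique zero $H$ of
$$\Xi(h)=s^2h-s\eta+\sum_lA_l(E_le^{hA_l}-1).$$

(b) The estimator $\hat\alpha$ is asymptotically normal if and only if
$$\Lambda_m^2/v_m\to0.\tag{5}$$
In that case both $\sqrt{v_m}\,\hat b$ and $W$ converge to $N(0,1)$.

*Proof.* (a) By Lemma 4 and $\sum a_i=0$,
$$\Gamma(h)=\sum_i\{E_i(e^{ha_i}-1)-ha_i\}+o_p(1).$$
Choose $K_n\to\infty$ so slowly that the first and last $K_n$ coordinates of $a$ converge to $(A_l)$ in $\ell^2$. By monotonicity, the other coordinates are at most $K_n^{-1/2}$ in absolute value, and their squares sum to $s^2+o(1)$. Taylor's formula and the Lindeberg theorem give the finite-dimensional limit
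$$s^2h^2/2-sh\eta+\sum_l\{E_l(e^{hA_l}-1)-hA_l\}.$$
Both $\sum A_l(E_l-1)$ and $\sum A_l^2E_l$ converge almost surely. The limit is therefore finite and strictly convex, with derivative $\Xi$.

For $h\ne0$, Markov's inequality and Fatou's lemma give
$$P\{h\Xi(h)\le0\}\le\mathbb Ee^{-h\Xi(h)}\le e^{-s^2h^2/2}\prod_l(e^{-hA_l}+hA_l)^{-1}.\tag{6}$$
Each factor is at most one, and the bound tends to zero as $|h|\to\infty$. Hence $H$ exists almost surely, and the convexity principle proves (a).

(b) Under (5), expansion (4) holds with $\xi_n=\sum a_i\varepsilon_i\xrightarrow{d}N(0,1)$, and Lemma 5 applies.

For necessity, we first show that
$$P(|H|\ge h)\ge\exp\{-s^2h^2/2-o(h^2)\},\qquad h\to\infty.\tag{7}$$
Put $c_l=1$ if $|hA_l|\le1$, and $c_l=e^{|hA_l|}$ otherwise. Let $P^\pm$ be the product law under which $\eta\sim N(\pm sh,1)$ and $E_l$ has rate $c_le^{\pm hA_l}$. Then $\Xi(h)$ under $P^+$ has the same law as $\Xi(-h)$ under $P^-$. Therefore
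$$P^+(H\ge h)+P^-(H\le-h)\ge1,$$
and one of the two laws gives $\{|H|\ge h\}$ probability at least $1/2$. We work under that law.

The Gaussian part of its log-likelihood ratio against $P$ exceeds $s^2h^2/2+2h$ with probability below $1/8$. An exponential law of rate $r$ has Kullback–Leibler divergence $\log r-1+1/r$ from the standard one. So the remaining part has mean
$$\mathcal K\le2\sum_l\min(h^2A_l^2,|hA_l|)=o(h^2).$$
Its negative part has mean at most one, so it exceeds $8(\mathcal K+1)$ with probability at most $1/8$. Changing measure gives
$$P(|H|\ge h)\ge\tfrac14\exp\{-s^2h^2/2-2h-8(\mathcal K+1)\},$$
which proves (7).

If (5) fails, choose the subsequence so that some $A_l\ne0$. By (7), $H$ is nondegenerate. If $\hat\alpha$ were asymptotically normal, convergence of types would give $H\sim N(0,\sigma^2)$, and (7) would force $\sigma^{-1}\le s$. The left side of (6) would then be at least $\Phi(-s|h|)$. But as $hA_l\to-\infty$, the right side is $O(e^{-s^2h^2/2-|hA_l|})$. This is a contradiction. ∎

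**Remark 2.** Condition (5) is the analogue of the vanishing-leverage condition for least squares (Huber, 1973). By Lemma 1, it holds for all plans when $\log n=o(\sqrt m)$.

For equal removals, $\gamma_i=(1+R)(m-i+1)$, and Riemann sums give $v_m/m\to\operatorname{Var}(\log E_1)=\pi^2/6$. If $\alpha$ is fixed and $m/n\to\rho>0$, it follows that
$$\sqrt n(\hat\alpha-\alpha)\xrightarrow{d}N\big(0,\ 6\alpha^2/(\pi^2\rho)\big).$$
Thus the factor $\rho$ in the variance in Theorem 2 of Konar et al. (2026) should read $1/\rho$.

### 3.4 Asymptotic Normality of $\hat\alpha$ Under PHC Case II

The time limit is now arbitrary, so Case II may have any probability.

**Theorem 3.** Under PHC, suppose $d\to\infty$ and $\Lambda_d^2/v_d\to0$. Put $q=\log(t/z_d)/\sqrt{v_d}$ and $f=\gamma_{d+1}t$. Then $\hat\alpha$ is asymptotically normal if and only if
$$\min(1,f)(e^{hq}-1)\to0\quad\text{for every }h>0,\tag{8}$$
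where the left side is read as zero when $d=m$. In that case $\sqrt{v_d}\,\hat b$ and $W$ converge to $N(0,1)$. All these conditions hold, for any plans and time limits, if $\log n=o(\sqrt d)$.

*Proof.* Write $v=v_d$, $y_i=x_i-\bar x_d$ and $\xi_n=v^{-1/2}\sum_{i\le d}y_i\varepsilon_i$. Then $\xi_n\xrightarrow{d}N(0,1)$. Arguing along subsequences, we may assume that $q\to q_0\in[0,\infty]$, and that either $d=m$ throughout or $d<m$ throughout.

*Step 1: $q_0=0$.* Here (8) holds, and we verify (4). Put $y_T=\log t-\bar x_d$, so that $0\le y_T=o(\sqrt v)$. Since $N(y_T-\log2)_+^2\le v$ and $N\le d\le Cv$, we have $\sqrt{N+1}\,(1+y_T)=O(\sqrt v)$.

By Lemma 2, for large fixed $K$ the indices between $D$ and $d$ lie, with probability close to one, in the deterministic interval
$$\mathcal W=\{i:|i-d|\le K\sqrt{N+1},\ |x_i-\log t|\le K\}.$$
This interval satisfies $|\mathcal W|=o(d)$ and $\sum_{\mathcal W}y_i^2=O\{\sqrt{N+1}\,(1+y_T)^2\}=o(v)$. It follows that
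$$D(\bar x_D-\bar x_d)^2=o_p(v),\qquad v_D/v\xrightarrow{p}1,\qquad\Lambda_D=o_p(\sqrt v).$$
Kolmogorov's maximal inequality and Markov's inequality then give
$$\sum_{i\le D}(x_i-\bar x_D)\varepsilon_i=\sqrt v\{\xi_n+o_p(1)\},\qquad\sum_{i\le D}(x_i-\bar x_D)^2E_i=v\{1+o_p(1)\}.$$

Since $\sum_{k\ge d/2}k^{-2}\to0$, Lemma 4 applies at the random index $D$. Taylor's formula now gives (4) for $\Psi_D$. The interval $(Z_D,t]$ changes $\Gamma(h)$ by at most
$$F\big[\exp\{|h|\log(t/Z_1)/\sqrt v\}-1\big]=o_p(1),$$
by Lemma 2(c). Finally $\Psi(0)=S_D+F$, so Lemma 5 applies.

*Step 2: $q_0>0$, sufficiency.* Now $Z_d/t\xrightarrow{p}0$. If $d=m$, Theorem 2 applies. If $d<m$, then $\gamma_{d+1}(t-z_d)<1$, and we may assume $f\to f_0\in[0,1]$. Then
$$P(D=d\mid E_1,\dots,E_d)\xrightarrow{p}e^{-f_0}.$$
On $\{D=d\}$, apply Lemma 4 to $\Psi_d$ and integrate directly over $(Z_d,t]$. Since $x_d-g_d=o_p(\sqrt v)$, this gives
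$$\Gamma(h)=h^2/2-h\xi_n+fe^{hq}\{1+o_p(1)\}-f+o_p(1).\tag{9}$$
Condition (8) now says that $fe^{hq}\to0$ for all $h$. In that case $f_0=0$ and (4) holds.

*Step 3: necessity.* If (8) fails, we may assume the setting of Step 2 with $d<m$ and with $fe^{h_0q}$ bounded away from zero for some $h_0>0$.

Suppose first that $q_0=\infty$. Along a subsequence, $q^{-1}\log(1/f)\to\omega\in[0,h_0]$. Then $fe^{hq}$ tends to $0$ for $h<\omega$ and to $\infty$ for $h>\omega$. By (9) and convexity,
$$\sqrt v\,\hat b=\min(\xi_n,\omega)+o_p(1)\quad\text{on }\{D=d\}.$$
This event has positive limiting probability and is asymptotically independent of $\xi_n$. If $c_n/\sqrt v$ has a finite limit point, a limit of $c_n\hat b$ must have an atom. If $c_n/\sqrt v\to\infty$, then $c_n\hat b$ is not tight. Normality fails either way.

Suppose next that $q_0<\infty$, so that $f_0>0$. Let $M=D-d$ and $F'=\int_{Z_d}^tY\le f$. The count $M$ is stochastically bounded by a Poisson$(f)$ variable. The pair $(M,F')$ depends on $E_1,\dots,E_d$ only through $t-Z_d$, and $\gamma_{d+1}Z_d\xrightarrow{p}0$. Along a subsequence it therefore converges, independently of $\xi_n$, to a pair that we again denote by $(M,F')$.

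For $d<i\le D$ we have $tE_{d+1}/f\le Z_i\le t$. Hence, with $b=h/\sqrt v$,
$$Db(g_D-g_d)=hq_0M+o_p(1),\qquad\Psi(b)=e^{-b(g_D-g_d)}\{\Psi_d(b)+F'e^{hq_0}+o_p(1)\}.$$
Since $\Psi_d(b)/D\xrightarrow{p}1$, the process $\Gamma$ converges to
$$h^2/2-h\eta+F'(e^{hq_0}-1)-hq_0M.$$
Its minimizer $H$ satisfies
$$\frac{P(H\le h)}{\Phi(h)}=\frac{\mathbb E\,\Phi(h+q_0F'e^{hq_0}-q_0M)}{\Phi(h)}\longrightarrow P(M=0)=e^{-f_0}\in(0,1)$$
as $h\to-\infty$. For a normal or degenerate law this ratio can tend only to $0$, $1$ or $\infty$. Convergence of types rules out asymptotic normality.

For the last assertion of the theorem, use $v_d\ge cd$ and $\Lambda_d\le\log(nd)$, together with $t/z_d\le n(d+1)$ when $d<m$. ∎

### 3.5 Asymptotic Normality of $\hat\alpha$ Under APHC Case II

The time limit is again arbitrary. We assume
$$m\to\infty,\qquad(\Lambda^{(J)})^2/v^{(J)}\xrightarrow{p}0,\tag{10}$$
which is automatic when $\log n=o(\sqrt m)$. Put $\xi_n=\langle a^{(J)},\varepsilon\rangle$. The difficulty is that $J$ and $\varepsilon$ are dependent. The next lemma reduces this dependence to one direction.

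**Lemma 6.** Under (10), there are deterministic unit vectors $w$, with nonnegative coordinates and $\|w\|_\infty\to0$, having the following property. Put $\zeta_n=\langle w,\varepsilon\rangle$ and $\rho_j=\langle a^{(j)},w\rangle$. The conditional laws given $J$ of
$$(\xi_n,\zeta_n)\quad\text{and}\quad\Big(\rho_J\zeta_n+\sqrt{1-\rho_J^2}\,\eta,\ \zeta_n\Big)$$
are at bounded-Lipschitz distance $o_p(1)$.

*Proof.* We use two facts from Schuhmacher et al. (2011, Lemma 3.6 and Theorem 2.1). A log-concave density with variance one is bounded by $\sqrt2$. Weak convergence of log-concave densities to a density is uniform on compact subsets of the interior of the limiting support.

*Choice of $w$.* Take $\delta_n\to0$ with $P(\|a^{(J)}\|_\infty>\delta_n)\to0$, and let $K_n=\lceil1/\delta_n\rceil$. Put $\sigma_l^2=\operatorname{Var}Z_l$ and $w_i^*=1_{\{i\le d\}}/(\gamma_i\sigma_d)$, with $w^*=0$ if $d=0$. Obtain $w'$ from $w^*$ by setting the coordinates $i>d-K_n$ to zero. Monotonicity gives $\|w'\|_\infty\le K_n^{-1/2}$.

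If $\|w'\|\ge K_n^{-1/4}$, let $w=w'/\|w'\|$. Otherwise let $w=m^{-1/2}(1,\dots,1)$, in which case every $\rho_j$ is zero.

Fix $\delta>0$ and consider any sequence of indices $j$ with
$$P(J\le j)\ge\delta,\qquad P(J\ge j)\ge\delta,\qquad\|a^{(j)}\|_\infty\le\delta_n.$$
Such indices carry probability at least $1-2\delta-o(1)$. It therefore suffices to prove the approximation conditionally on $J=j$ along a subsequence of each such sequence. We may assume $\rho_j\to\rho$. Put $a^\perp=a^{(j)}-\rho_jw$. Then
$$\|a^\perp\|_\infty\to0,\qquad|\langle a^\perp,w^*\rangle|\le\sqrt{K_n}\,\delta_n+K_n^{-1/4}\to0.$$

*Exponential tilting.* For fixed real $\theta,\theta'$, let $u=\theta a^\perp+\theta'w$. Let $P_u$ make the $E_i$ independent with rates $1+u_i$. Since $\|u\|$ is bounded and $\|u\|_\infty\to0$, the laws $P_u$ and $P$ are mutually contiguous. Moreover,
$$\mathbb E\big[e^{\langle u,\varepsilon\rangle}\mid J=j\big]=e^{\{\theta^2(1-\rho^2)+\theta'^2\}/2+o(1)}\,\frac{P_u(J=j)}{P(J=j)}.\tag{11}$$
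We claim that, along one subsequence, the last ratio has a finite limit that does not depend on $\theta$.

Call a sequence of indices $l$ *critical* if $P(Z_l\le t)$ stays away from $0$ and $1$. Chebyshev's inequality then gives $|z_l-t|=O(\sigma_l)$. Hence $|z_l-z_d|=O(\sigma_l)$, where for $l>d$ we also use $1/\gamma_{d+1}\le\sigma_l$. This implies $\sigma_d=O(\sigma_l)$ and
$$\Big|\sum_{i\le l}a_i^\perp/\gamma_i\Big|\le\sigma_d|\langle a^\perp,w^*\rangle|+\|a^\perp\|_\infty|z_l-z_d|=o(\sigma_l).$$

Let $Z_l^*=(Z_l-z_l)/\sigma_l$. Replace $E_i$ by $E_i/(1+u_i)$, and note that $\sum_{i\le l}u_i^2/\gamma_i\le\sigma_l\|u\|_\infty\|u\|$. We find that the $P_u$-law of $Z_l^*$ is the $P$-law of
$$Z_l^*-\theta'\sum_{i\le l}\frac{w_i}{\gamma_i\sigma_l}+o_p(1).\tag{12}$$
Pass to a subsequence along which the $P$-law of $Z_l^*$, the sum in (12), and $\tau_l=(t-z_l)/\sigma_l$ all converge. The limit law under $P_u$ then has a log-concave density $\pi_{\theta'}$ that does not depend on $\theta$. By contiguity, all the $\pi_{\theta'}$ have the same support.

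Suppose $P(J=j)$ has a positive limit. For $l=j,j+1$, we may assume that $P(J\ge l)$ converges. A limit of $0$ or $1$ is preserved under $P_u$ by contiguity. Otherwise $l$ is critical and (12) applies. The claim follows in this case.

Suppose instead that $P(J=j)\to0$. Then $j$ is critical and $j<m-1$. The limit $\tau$ of $\tau_j$ is interior to the common support. With $\nu_n=\gamma_{j+1}\sigma_j$, and with $\pi_{n,u}$ the $P_u$-density of $Z_j^*$,
$$P_u(J=j)=\int_0^\infty\pi_{n,u}(\tau_j-x)\,e^{-\nu_n(1+u_{j+1})x}\,dx.$$
Taking $u=0$ shows that $\nu_n\to\infty$. The two quoted facts then give $\nu_nP_u(J=j)\to\pi_{\theta'}(\tau)>0$. This proves the claim.

Thus the conditional moment generating functions (11) converge everywhere to $e^{\theta^2(1-\rho^2)/2}$ times a finite function of $\theta'$. Conditionally on $J=j$, the variable $\langle a^\perp,\varepsilon\rangle$ is therefore asymptotically $N(0,1-\rho^2)$ and independent of $\zeta_n$. ∎

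**Theorem 4.** Under APHC, assume (10).

(a) Both $\sqrt{v^{(J)}}\,\hat b$ and $W$ equal $\xi_n+o_p(1)$. Their limit laws are those of $\rho_J\zeta_n+\sqrt{1-\rho_J^2}\,\eta$.

(b) For constants $c_n>0$, we have $c_n\hat b\xrightarrow{d}N(0,1)$ if and only if $v^{(J)}/c_n^2\xrightarrow{p}1$. In that case $W\xrightarrow{d}N(0,1)$.

*Proof.* (a) By the law of the iterated logarithm,
$$C_m:=\max_{l\le m}l^{-3/4}\Big(\Big|\sum_{i\le l}\varepsilon_i\Big|+\Big|\sum_{i>m-l}\varepsilon_i\Big|\Big)=O_p(1).$$
For any increasing unit vector $a$, the set $\{i:a_i^2>x\}$ consists of an initial and a final segment. Its size $N(x)$ integrates to one. Hölder's inequality gives
$$\Big|\sum_ia_i^2\varepsilon_i\Big|\le2C_m\int_0^{\|a\|_\infty^2}N(x)^{3/4}dx\le2C_m\|a\|_\infty^{1/2}.$$
Hence $\sum_i(a_i^{(J)})^2E_i\xrightarrow{p}1$.

Lemma 4 holds for all $m$ plans simultaneously with probability $1-O(1/m)$. Taylor's formula gives (4) with $v=v^{(J)}$. Lemma 6 shows that $\xi_n$ is tight, and Lemma 5 proves (a).

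(b) Suppose $v^{(J)}/c_n^2\xrightarrow{p}1$, and let $j_n$ be a median of $J$. Lemma 3 gives $v^{(j_n)}/c_n^2\to1$ and $\|a^{(J)}-a^{(j_n)}\|\xrightarrow{p}0$. Thus $\rho_J-\rho_{j_n}\xrightarrow{p}0$. Since $\zeta_n\xrightarrow{d}N(0,1)$, part (a) gives both normal limits.

Conversely, suppose $c_n\hat b\xrightarrow{d}N(0,1)$, and put $U_n=c_n^2/v^{(J)}$. Take any subsequence along which $(U_n,\rho_J,\zeta_n)$ converges in law to $(U,\rho,\zeta)$, with $U\in[0,\infty]$. We must show that $U=1$.

The variable $\rho\zeta+\sqrt{1-\rho^2}\,\eta$ is almost surely nonzero. By (a),
$$X=\sqrt U\big(\rho\zeta+\sqrt{1-\rho^2}\,\eta\big)\sim N(0,1),$$
and in particular $0<U<\infty$ almost surely. We need two properties of this limit.

First, Lemma 3 shows that $U_n$ is nondecreasing in every $E_i$. Efron (1965) proved that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing in that sum. Hence $P(U_n\ge u\mid\zeta_n=x)$ is nonincreasing in $x$. Expressed through conditioning on intervals, this property passes to the limit. We may therefore choose the conditional law $\Pi(x,\cdot)$ of $U$ given $\zeta=x$ so that $\Pi(x,[u,\infty))$ is nonincreasing in $x$. In particular, whenever $P(U\ge u)>0$, there are $p>0$ and $x_0$ with
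$$\Pi(x,[u,\infty))\ge p\quad\text{for all }x\le x_0.\tag{13}$$

Second, $\rho_J\sqrt{U_n}=\langle c_ny^{(J)}/v^{(J)},w\rangle$, and Lemma 3 gives
$$\Big\|\frac{y^{(j)}}{v^{(j)}}-\frac{y^{(j')}}{v^{(j')}}\Big\|^2=\frac{\|y^{(j)}-y^{(j')}\|^2}{v^{(j)}v^{(j')}}\le\Big|\frac1{v^{(j)}}-\frac1{v^{(j')}}\Big|.$$
This inequality passes to pairs of points in the support of the limit. So $\rho\sqrt U=\mu(U)$ for a function satisfying $\{\mu(u)-\mu(u')\}^2\le|u-u'|$ on the support of $U$.

The identity $\mathbb Ee^{\theta X}=e^{\theta^2/2}$ now reads
$$1=\iint\phi\{x-\theta\mu(u)\}\,e^{\theta^2(u-1)/2}\,\Pi(x,du)\,dx.\tag{14}$$
Let $u_0$ be the essential supremum of $U$.

*Step 1: $u_0\le2$.* Suppose $P(U\ge u)>0$. If $\zeta\le-r$, $U\ge u$, $|\eta|\ge r$ and $\eta\rho\zeta\ge0$, then $|X|\ge r\sqrt u$. By (13), $2\Phi(-r\sqrt u)\ge p\,\Phi(-r)^2$ for large $r$. This forces $u\le2$. We may now put $\mu_0=\mu(u_0)$.

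*Step 2: $u_0\le1$.* Otherwise take $0<\delta<(u_0-1)/2$, and apply (13) with $u=u_0-\delta$. Choose $\theta$ with $\theta\mu_0\le0$. Restrict (14) to $u\ge u_0-\delta$ and $x-\theta\mu_0\in[x_0-1,x_0]$. This gives
$$1\ge p\,\phi(|x_0|+1+|\theta|\sqrt\delta)\,e^{\theta^2(u_0-1-\delta)/2}.$$
The right side diverges as $|\theta|\to\infty$, a contradiction.

*Step 3: $P(U=1)=1$.* Substitute $x=x'+\theta\mu_0$ in (14). Since $\{\mu(u)-\mu_0\}^2\le1-u$, the integrand is at most $e^{-x'^2/4}$. It equals $\phi(x')$ at $u=1$, and it tends to zero uniformly on $u\le1-\delta$ as $|\theta|\to\infty$.

If $\mu_0=0$, dominated convergence gives $1=P(U=1)$.

If $\mu_0\ne0$, let $\theta\mu_0\to+\infty$ and put $k(u)=\inf_x\Pi(x,[u,\infty))$. The upper limit of the inner integral is at most $\phi(x')k(1)+k(1-\delta)-k(1)$. Since infima commute, $k(1-\delta)\downarrow k(1)$ as $\delta\downarrow0$. The reverse Fatou lemma gives $1\le k(1)\le P(U=1)$. ∎

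**Corollary 1.** Under APHC, let $m\to\infty$ and $\max_{i<m}R_i=o(\sqrt m)$, with $R_m$ and $T$ arbitrary. Put $j_0=\min(d,m-1)$. Then $\sqrt{v^{(j_0)}}\,\hat b$ and $W$ converge to $N(0,1)$.

*Proof.* We have $\Lambda^{(j)}\le\log(mn/\gamma_m^{(j)})\le\log\{m(m+\sum_{i<m}R_i)\}=O(\log m)$, so (10) holds.

By Lemma 2(a), the removals between $J$ and $j_0$ total $\Delta=o_p(m)$. Since $\gamma_i^{(j)}\ge m-i+1$, the averaging argument in Lemma 3 gives
$$\|x^{(J)}-x^{(j_0)}\|^2\le\sum_{l\le m}\log^2(1+\Delta/l)\le C\Delta=o_p(m).\tag{15}$$
Thus $v^{(J)}/v^{(j_0)}\xrightarrow{p}1$, and Theorem 4(b) applies. ∎

## 4 Estimating the Scale Parameter and the Stress Coefficients

**Corollary 2.** Assume one of the following:

- PHC with $\log n=o(\sqrt d)$. Put $(k,\bar x,v)=(d,\bar x_d,v_d)$.
- APHC with $\log n=o(\sqrt m)$ and $\max_{i<m}R_i=o(\sqrt m)$. Put $k=m$, and take $\bar x,v$ from plan $j_0$.

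Then
$$\Big(\sqrt v\,\hat b,\ \sqrt k\,\{\hat\alpha\log(\hat\lambda/\lambda)-(1+\bar x)\hat b\}\Big)\xrightarrow{d}N_2(0,I_2).$$

*Proof.* With $j$ observed failures, the likelihood equation for the scale gives
$$\hat\alpha\log(\hat\lambda/\lambda)=\log(1+\hat b)+\hat bg_j+\log\{\Psi(\hat b)/j\}.$$
By (3), together with Lemma 2(a) or (15), we have $g_j=\bar x+o_p(1)$. By (4), Lemma 2 and Kolmogorov's inequality,
$$\Psi(\hat b)=\Psi(0)+O_p(1)=j-\sum_{i\le k}\varepsilon_i+o_p(\sqrt k).$$
The second coordinate is therefore $-k^{-1/2}\sum_{i\le k}\varepsilon_i+o_p(1)$.

The first coordinate is $\langle a,\varepsilon\rangle+o_p(1)$, where $a$ is the deterministic vector associated with $(k,\bar x,v)$. For PHC this was shown in Theorem 3. For APHC, $x_i^{(J)}-x_i^{(j_0)}$ is determined by $E_1,\dots,E_{i-1}$. By (15), the martingale sum $\sum_i(x_i^{(J)}-x_i^{(j_0)})\varepsilon_i$ is $o_p(\sqrt m)$, and so is the effect of the different centrings.

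Since $\sum a_i=0$ and $\|a\|_\infty\to0$, the Lindeberg theorem completes the proof. ∎

Here $|\bar x|\le\log n=o(\sqrt v)$. The delta method shows that $(\hat\alpha-\alpha)/s_\alpha$ and $(\hat\lambda-\lambda)/s_\lambda$ each converge to $N(0,1)$, where
$$s_\alpha^2=\frac{\alpha^2}v,\qquad s_\lambda^2=\frac{\lambda^2}{\alpha^2}\Big\{\frac1k+\frac{(1+\bar x)^2}v\Big\}.$$

In the ALT model of Konar et al. (2026), both parameters are affine in inverse temperature and log voltage, and the coefficients are estimated by least squares from the first-step estimates. Suppose there is a fixed number of independent tests with a full-rank stress design, each satisfying Corollary 2.

The error of a shape coefficient is then $\sum_r\omega_r(\hat\alpha_r-\alpha_r)$, with known least-squares weights $\omega_r$. By independence, this error divided by $(\sum_r\omega_r^2s_{\alpha,r}^2)^{1/2}$ converges to $N(0,1)$. The same holds for a scale coefficient with $s_{\lambda,r}$ in place of $s_{\alpha,r}$.

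## 5 Illustrations

**Example 1 (the threshold for $n$ is sharp).** Take $T=\infty$ and $R=(n-m,0,\dots,0)$, with $m\to\infty$. Then $z_1=1/n$, and for $i\ge2$,
$$(i-1)/m\le z_i\le2+\log\{m/(m-i+1)\}.$$
Hence $v_m\le\sum x_i^2\le\log^2n+Cm$, while $\Lambda_m\ge\log n$ because $z_m\ge1$. By Theorem 2, $\hat\alpha$ is asymptotically normal exactly when $\log n=o(\sqrt m)$.

If $\log n/\sqrt m\to\infty$, then $a_1\to-1$, and the limit is an extreme value law:
$$(\log n)(\hat\alpha/\alpha-1)\xrightarrow{d}\log E_1.$$

**Example 2 (failure of normality under APHC with $n=2m$).** Fix $\alpha$, $\lambda$ and $T$ with $t=\log(4/3)$. Let $m$ be even and $n=2m$. Place all $m$ removals at failures with indices between $k=m/2$ and $k'=k+\lfloor\sqrt m\rfloor$.

The variable $Z_k$ is asymptotically normal, with mean $t+O(1/m)$ and variance of order $1/m$. Also $Z_{k'}-Z_k\le4/\sqrt m$ with probability tending to one. Thus both $P(J<k)$ and $P(J\ge k')$ stay away from zero. These two events give plans $0$ and $m-1$, respectively.

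The difference $x_i^{(m-1)}-x_i^{(0)}$ vanishes for $i\le m/2$ and is bounded away from zero for $i\ge3m/4$. Lemma 3 gives $v^{(m-1)}-v^{(0)}\ge cm$, while $v^{(0)}\le Cm$. By Theorem 4, no deterministic scaling makes $\hat\alpha-\alpha$ converge to $N(0,1)$.

The removals can be spread so that every $R_i\le\sqrt m+1$. Hence $o(\sqrt m)$ in Corollary 1 cannot be replaced by $O(\sqrt m)$.

## 6 Concluding Remarks

The Weibull shape estimator is consistent under PHC and APHC for all removal plans, once the number of failures diverges. Its asymptotic normality is decided by the leverage of individual failures in Case I, by the final exposure under PHC, and by the stability of the realized information under APHC.

One regime is not classified here. If the time limit is active and the leverage condition of Theorem 3 or 4 also fails, we prove consistency but do not determine the limit law. This can happen only when, along a subsequence, $\log n$ is at least of the order of the square root of the number of failures.
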